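# First eigenvalue/eigenvector in randomly signed networks with dilute degree defects: the Tracy–Widom law and defect aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first (largest) eigenvalue and its eigenvector are investigated for random networks of $N$ nodes with two fixed degrees, both at least 3, and independent unbiased $\pm1$ entries. Nodes of the minority degree are called defects. Suppose that there are at most $N^{1-\nu}$ defects, with $\nu>1/k_*$. We prove that the first eigenvalue, centred at the spectral radius of the universal covering tree, obeys the Tracy–Widom law, and that the first eigenvector is completely delocalized. Here $k_*$ is the least number of defects that can make the Green function of an infinite tree diverge at the band edge. If the defects have the smaller degree, then $k_*=\infty$ and every $\nu>0$ is allowed. If they have the larger degree and number $N^{1-\nu+o(1)}$, with $1/(k+1)<\nu<1/k$, the first eigenvalue converges to that of the best aggregate of $k$ defects. Under an arithmetic condition on the two degrees, $\nu=1/k_*$ is the exact threshold for complete delocalization.

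## 1. Introduction

A central finding of random matrix theory is that the extreme eigenvalues of very different ensembles fluctuate in the same way. For the Gaussian orthogonal ensemble, the first eigenvalue follows the Tracy–Widom distribution $F_1$ on the scale $N^{-2/3}$ [1], and the leading eigenvalues form the Airy$_1$ point process.

For sparse matrices, much is known when all degrees are equal. The Tracy–Widom law for randomly signed regular networks goes back to Sodin [2]. For unsigned regular networks of fixed degree, Friedman located the second eigenvalue [3], and Huang, McKenzie and Yau proved that it obeys the same law [4]. A local law is available for random lifts [5]. For Erdős–Rényi networks of polynomially growing degree, the Tracy–Widom law may require a random centring [6].

Bounded but unequal degrees lead to different behaviour. Kabashima and Takahashi [7] studied networks with two degrees $c_1<c_2$ by the replica and cavity methods. They solved the single-degree model and, following the picture of [8], models with one defect or one aggregate of defects. When both degrees have positive density, they argued that ever larger aggregates drive the first eigenvalue for weakly biased signs to $2\sqrt{c_2-1}$. Their analysis raises a natural question: how much degree fluctuation can the band edge state of the single-degree model withstand? The obstacle is the one they identified. Once defects are numerous, the cavity equations have no explicit solution. Moreover, the defects shift the edge by far more than $N^{-2/3}$.

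We answer this question for unbiased signs and polynomially small defect fractions. The Tracy–Widom law survives as long as the network contains no aggregate that is binding, or marginally binding, on an infinite tree. For degrees $(3,7)$, for example, it tolerates $N^{0.99}$ nodes of degree 3. For degrees $(6,9)$, it tolerates $N^{1/2-\epsilon}$ nodes of degree 9, whereas $N^{1/2+\epsilon}$ such nodes detach the first eigenvalue from the band. The proof never solves the cavity equations. It expands the resolvent around their exact solution on the given network, and uses the zero mode of the linearized equations to obtain an exact sum rule.

Section 2 defines the model and states the results. Section 3 provides the analytical bases, and section 4 estimates the resolvent. The two regimes are treated in section 5, and section 6 is a summary. Three auxiliary proofs are given in appendices.

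Several ingredients come from earlier work. Switching the boundary links of a neighbourhood is the idea of [9], developed further in [4]. Non-backtracking operators weighted by covering-tree Green functions appear in [10]. The stability analysis is modelled on [11], the concentration argument on [12], and the tail estimate on [13]. The Airy$_1$ process is identified by a theorem of Bourgade and Huang [14], which is stated in section 5.1.

## 2. Model definition and results

Fix degrees $3\le c_1<c_2$. Call one of them $d$ and the other $d'$. Let $\mathcal G$ be a uniformly random simple network with $N-n$ nodes of degree $d$ and $n$ nodes of degree $d'$, the degree sum being even. The latter nodes are the *defects*. Each link carries an independent uniform sign, which is the case $\Delta=0$ of [7].

Let $J$ be the signed adjacency matrix, $\Lambda$ its first eigenvalue and $V$ a corresponding unit eigenvector. Its inverse participation ratio is $\mathrm{IPR}=\sum_xV_x^4$. Let $\rho$ be the norm of the adjacency operator of the universal covering tree of $\mathcal G$; it does not depend on the signs. Put

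$$q=d-1,\qquad \lambda_*=2\sqrt q,\qquad p=\frac nN,\qquad \sigma=\sqrt q\left(\frac{(q-1)^2}{dqN}\right)^{2/3}.$$

Let $\mathcal T_k$ be the set of infinite trees in which at most $k$ nodes have degree $d'$ and all others have degree $d$. Let $\Lambda_k$ be the supremum of the norms of their adjacency operators $A$. Define $k_*$ as the least $k$ such that $\sum_j(A^j)_{xx}\lambda_*^{-j}=\infty$ for some tree in $\mathcal T_k$.

**Proposition 1.** *If $d'<d$, then $k_*=\infty$. If $d'>d$, the following hold.*

1. *$k_*<\infty$, $\Lambda_k=\lambda_*$ for $k<k_*$, and $\Lambda_{k_*+1}>\lambda_*$.*
2. *If some prime divides $d'-d$ but not $q(q-1)$, then $\Lambda_{k_*}>\lambda_*$.*
3. *$k_*=1$ exactly when $d'\ge2q$, and $\Lambda_1>\lambda_*$ exactly when $d'>2q$. Also, $k_*=2$ exactly when $q-\sqrt q\le d'-d<q-1$.*

This is proved in appendix A. The main result is the following.

**Theorem 2 (band edge regime).** *Fix $\nu>1/k_*$, where $1/\infty=0$, and suppose that $n\le N^{1-\nu}$.*

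1. *For each fixed $j$, the conditional law given $\mathcal G$ of the $j$ largest eigenvalues of $(J-\rho)/\sigma$ converges in probability to the law of the $j$ largest Airy$_1$ points. In particular,*
$$\sup_t\big|\mathbb P(\Lambda\le\rho+\sigma t\mid\mathcal G)-F_1(t)\big|\to0\quad\text{in probability}.$$
2. *For every $\epsilon>0$, $\mathrm{IPR}\le\max_xV_x^2\le N^{-1+\epsilon}$ with probability tending to one.*
3. *With probability tending to one,*
$$\rho=\lambda_*+\kappa p+O\big((p^2+N^{-9/10})\log^CN\big),\qquad \kappa=\frac{d'(d'-d)(q-1)}{d\sqrt q\,(2q-d')}.$$

If $k_*=1$, the hypothesis forces $n=0$, and $\kappa p$ is read as zero. If in addition $n\le N^{2/3-\epsilon}$, part 3 allows the deterministic centre $\lambda_*+\kappa p$. This agrees to first order in $p$ with the band edge approximation of [7].

Since $-J$ and $J$ have the same conditional law, a typical $\mathcal G$ satisfies $\|J\|\le\rho$ for at least a fraction $2F_1(0)-1-o(1)\approx0.66$ of its signings. For arbitrary networks, [15] provides one signing with the one-sided bound $\Lambda\le\rho$.

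**Theorem 3 (defect regime).** *Let $d'>d$, $k\ge1$ and $n=N^{1-\nu+o(1)}$, with $0<\nu<1/k$.*

1. *If $\nu>1/(k+1)$, then $\Lambda\to\Lambda_k$ in probability.*
2. *If $\Lambda_k>\lambda_*$, there is $c>0$ such that, with probability tending to one, $\Lambda\ge\lambda_*+c$ and $\sum_{x\ \mathrm{defect}}V_x^2\ge c$. In particular, $\mathrm{IPR}\ge c^2/n$.*

Whenever $\Lambda_{k_*}>\lambda_*$, the exponent $\nu=1/k_*$ is therefore the exact threshold both for $\Lambda\to\lambda_*$ and for complete delocalization.

## 3. Analytical bases: cavity fields and resolvent identities

### 3.1. Typical networks

Fix $k$ and $\nu>1/(k+1)$ with $n\le N^{1-\nu}$. For Theorem 2 we choose $k<k_*$. Positive constants $c,C$ may change from line to line. We write $A\lesssim B$ for $|A|\le B\log^CN$.

We pair the $m$ half-edges uniformly at random. The result is simple with probability bounded below, and is then distributed as $\mathcal G$ [16]. A half-edge $a$ has a node $[a]$, a partner $\bar a$ and a sign $J_a=J_{\bar a}$. An average over half-edges is written $\langle\cdot\rangle$.

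Call $b$ a *child* of $a$, and write $a\to b$, if $[\bar b]=[a]$ and $\bar b\ne a$. Paths $a\to b_1\to b_2\to\cdots$ are the non-backtracking walks from $[a]$ that do not start along $a$. They form a rooted tree, the *branch* of $a$. Let $t(a)\ge0$ be the least depth of a defect in this branch.

Put $r=\lfloor\frac34\log_qN\rfloor$ and $R=2\lfloor\epsilon_0\log_qN\rfloor$, where $\epsilon_0>0$ is a sufficiently small constant. If the shortest closed non-backtracking walk at $x$ has length $j\le r+2$, put $\beta_x=q^{-j}$. Otherwise put $\beta_x=0$.

**Lemma 4.** *The following hold with probability $1-O(N^{-c})$.*

- **(N1)** *Every ball of radius $R$ in the covering tree has at most $k$ defects. No ball of radius $R$ in the network contains both a defect and a cycle.*
- **(N2)** *No connected subgraph with at most $0.9\log_qN$ links has two independent cycles. Any two nodes, equal or not, are joined by $\lesssim1$ non-backtracking walks of length at most $0.8\log_qN$.*
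- **(N3)** *$\sum_x\beta_x\le N^{1/10}$.*
- **(N4)** *Every node set carrying $s\le m/2$ half-edges has at least $cs$ outgoing links.*

The proof is in appendix B. Let $\Omega$ be the event that the network is simple and satisfies (N1)–(N4). We work on $\Omega$, and expectations in sections 4 and 5.1 include its indicator. A statement holds *with overwhelming probability* if the part of $\Omega$ where it fails has probability $O(N^{-D})$ for every $D$. We write $A\prec B$ if, for every $\epsilon>0$, $|A|\le N^\epsilon B$ with overwhelming probability.

For a function $\varphi$ on half-edges, let $(P\varphi)_a$ be its average over the children of $a$. The matrix $P$ is doubly stochastic. Put

$$[\varphi]_\ell=\big\|P^\ell|\varphi|\big\|_\infty .$$

This quantity decreases with $\ell$ and is at least $\langle|\varphi|\rangle$.

The influence of nearby defects will be measured by

$$\pi_a=\theta^{t(a)}+N^{-\epsilon_1},$$

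where $\theta<1$ is a constant and $\epsilon_1>0$ is small compared with $\epsilon_0$. By (N1), the sum of $\pi$ along $R/2$ steps of a path is bounded. Hence

$$\sum_{b\in\text{path}}\pi_b\le C\quad\text{for paths of at most }2r+2\text{ steps}.\tag{1}$$

In particular, such a path of length $j$ has $P$-probability between $cq^{-j}$ and $Cq^{-j}$.

For $\ell\le R/2$, at most $k$ paths of length $\ell$ from a given half-edge end where $t\le\ell$. Thus

$$[\pi]_\ell\le k2^{-\ell}+\theta^\ell+N^{-\epsilon_1},\qquad \langle\pi\rangle\le N^{-c}.\tag{2}$$

**Lemma 5.**

1. *If $\varphi=\omega P\varphi+h$ and $2|\omega|\le|1+\omega|$, then $[\varphi-\langle\varphi\rangle]_\ell\lesssim[h]_\ell$ for every $\ell$.*
2. *If $0\le\varphi\le(1+C\pi)P\varphi+h_0$ for a constant $h_0\ge0$, then $\|\varphi\|_\infty\le C\langle\varphi\rangle+Ch_0\log N$.*

*Proof.* We first show that $Q=(1+P)/2$ has $\ell^2$ norm at most $1-c$ on mean-zero vectors. The matrix $P$ exchanges partners and then averages over the other half-edges at a node. The second operation fixes functions of the node, and its other eigenvalues have modulus at most $1/2$. Now

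$$\|Q\varphi\|^2=\tfrac12\|\varphi\|^2+\tfrac12\|P\varphi\|^2-\tfrac14\|\varphi-P\varphi\|^2 .$$

If this were close to $\|\varphi\|^2$, then $\varphi$ would be close to a function of the node that is almost invariant under exchanging partners. For mean-zero $\varphi$, this contradicts (N4) and Cheeger's inequality.

For part 1, note that $|1+\omega|\ge2/3$ and

$$\varphi-\langle\varphi\rangle=\frac1{1+\omega}\sum_{j\ge0}\Big(\frac{2\omega}{1+\omega}\Big)^jQ^j(h-\langle h\rangle).$$

Each term has $[\cdot]_\ell\le C[h]_\ell$. The terms with $j>C\log N$ have total sup norm at most $\langle|h|\rangle$.

For part 2, take $\ell=R/2$. Iteration and (1) give $\|\varphi\|_\infty\le C[\varphi]_\ell+C\ell h_0$. Also $\varphi\le Q\varphi+C\pi\|\varphi\|_\infty+h_0$. Iterating this $C\log N$ times and using (2) gives

$$[\varphi]_\ell\le2\langle\varphi\rangle+C\log N\,(N^{-c}\|\varphi\|_\infty+h_0).$$

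The two bounds together prove the claim. ∎

### 3.2. Cavity fieldsLet $g_a(z)$ be the root entry of the resolvent $(z-A)^{-1}$ of the branch of $a$. These are the cavity biases $\widehat A$ of [7]. Let $\gamma_x(z)$ be the diagonal resolvent entry of the covering tree above $x$. Then

$$\frac1{g_a}+\sum_{a\to b}g_b=z,\qquad \gamma_{[a]}=\frac{g_a}{1-g_ag_{\bar a}}.\tag{3}$$

Both $g_a$ and $\gamma_x$ are power series in $1/z$ whose coefficients count closed walks. On a branch without defects, $g_a$ equals the root $u(z)$ of $1/u+qu=z$ with $|u|\le u_*:=q^{-1/2}$.

Fix a large constant $C_0$. We say that *condition (F)* holds at $\lambda_0\ge\rho$ if, whenever $\operatorname{Re}z\ge\lambda_0$ and $|z-\lambda_0|\le2C_0$,

$$|g_a-u|\le C\pi_a,\qquad c\le|g_a|,|\gamma_x|\le C,\qquad |\partial_zg_a|\lesssim|z-\lambda_0|^{-1/2}.\tag{F}$$

Here $u=u(\hat z)$ for some $\hat z$ with $|\hat z|\ge\lambda_*$ and $|\hat z-z|\le N^{-\epsilon_1}$. By (1), condition (F) bounds the product of the fields along a path of length $j\le2r+2$ by $Cq^{-j/2}$.

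**Proposition 6.** *Let $k<k_*$. On $\Omega$ we have $|\rho-\lambda_*|\le Cp$, and (F) holds at $\lambda_0=\rho$. At $z=\rho$ we have $|g_a-u_*|\le C\pi_a$, and there is a vector $v$ with*

$$v_a=g_a^2\sum_{a\to b}v_b,\qquad c\le v_a\le C,\qquad \langle v\rangle=1,\qquad \langle|v-1|\rangle\le N^{-c}.\tag{4}$$

*Proof.* Take $\theta=1/q$.

*Real arguments.* Let $g^0_a$ be the field at $\lambda_*$ of the branch of $a$ after all nodes deeper than $R/2$ are given degree $d$. Lemma A of appendix A gives $g^0_ag^0_{\bar a}\le1-c$ and $|g_a^0-u_*|\le Cq^{-t(a)}$. It also shows that $g^0$ solves the first equation in (3) at $\lambda_*$ up to an error $h_0=Cq^{-R/2}$. Since $\epsilon_0$ is small, $p\le h_0$.

Put $\lambda_1=\lambda_*+h_0$. At $\lambda_1$, iteration of (3) from zero stays below $g^0$. Thus $g(\lambda_1)\le g^0$, the series for $\gamma_x(\lambda_1)$ converges, and $\rho\le\lambda_1$.

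For $\lambda\in[\rho,\lambda_1]$, the fields are continuous and lie in $[1/\lambda,\lambda]$, by (3). Averaging (3) gives

$$\lambda-\lambda_*=\big\langle q(g-u_*)^2/g\big\rangle+O(p).\tag{5}$$

Hence $\rho\ge\lambda_*-Cp$. Moreover, $\varphi=|g-g^0|$ has $\langle\varphi\rangle\le N^{-2\epsilon_1}$ if $\epsilon_1$ is small enough.

Subtracting the equations for $g$ and $g^0$ gives $\varphi_a\le g_ag^0_a\sum_{a\to b}\varphi_b+Ch_0$. As long as $g\le g^0+N^{-\epsilon_1}$, Lemma 5(2) therefore yields $\|\varphi\|_\infty\le CN^{-2\epsilon_1}$. By continuity from $\lambda_1$, this bound holds on all of $[\rho,\lambda_1]$.

*Complex arguments.* Put $\hat z=z\lambda_1/\rho$. Positivity of the coefficients gives

$$|g_a(z)-g_a(\hat z)|\le g_a(\rho)-g_a(\lambda_1).$$

The coefficients of $g_a-u$ have one sign, because the branch contains, or is contained in, a regular branch. Hence $|g_a(\hat z)-u(\hat z)|\le|g_a(\lambda_1)-u(\lambda_1)|$. This proves the first part of (F). The upper bounds on $|g_a|$ and $|\gamma_x|$ follow from those at $\rho$, and the lower bounds from (3).

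*The zero mode.* Consider the matrix with entries $g_a^2\mathbf 1(a\to b)$. For $\lambda>\rho$, differentiating (3) shows that it maps the positive vector $-\partial g$ to a strictly smaller one. Its Perron root at $\rho$ is thus at most 1. If it were smaller, the implicit function theorem would continue $g$, and hence $\gamma$, analytically through $\rho$. This contradicts Pringsheim's theorem.

Let $v\ge0$ be a Perron vector of mean one. Lemma 5 gives $v\le C$ and $[v-1]_{R/2}\le N^{-c}$. By (1), $v\ge cP^{R/2}v$, which completes (4).

*A convexity identity.* Put $\tilde v_a=\gamma_{[a]}^2v_{\bar a}$, with all fields evaluated at $\rho$. Equations (3) and (4) give $\sum_{a:\,a\to b}\tilde v_a=\tilde v_b/g_b^2$. Therefore every positive vector $\varphi$ satisfies

$$\sum_a\tilde v_a\Big(\frac1{\varphi_a}+\sum_{a\to b}\varphi_b-\rho\Big)=\sum_a\tilde v_a\frac{(\varphi_a-g_a)^2}{\varphi_ag_a^2}.\tag{6}$$

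Taking $\varphi\equiv u_*$ gives $\rho\le\lambda_*+Cp$.

Taking $\varphi=g(\lambda)$ gives $\langle g(\rho)-g(\lambda)\rangle\le C\sqrt{\lambda-\rho}$. Lemma 5(2), with $h_0=C(\lambda-\rho)$, improves this to $\|g(\rho)-g(\lambda)\|_\infty\lesssim\sqrt{\lambda-\rho}$. Convexity in $\lambda$ now gives the derivative bound in (F) on the real axis. Finally, the spectral representation gives $|\partial g_a(z)|\le2|\partial g_a(\rho+|z-\rho|)|$ for $\operatorname{Re}z\ge\rho$. ∎

### 3.3. Resolvent identities

Let $S_{ax}=\mathbf 1([a]=x)$, and let $X$ be the matrix whose only nonzero entries are $X_{a\bar a}=J_a$. Then $J=S^{\rm T}XS$. Put $G=(z-J)^{-1}$.

Choose a *reference point* $z_0$ at which the fields are evaluated, and define

$$Y=\operatorname{diag}(1/g)-X,\qquad K=YSGS^{\rm T}Y-Y,\qquad \mu=\frac1N\sum_x(G_{xx}-\gamma_x).$$

The inverse of $Y$ has one $2\times2$ block per link. Its entries are $\gamma_{[a]}$ on the diagonal and $J_a\alpha_a$ off it, where

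$$\alpha_a=\frac{g_ag_{\bar a}}{1-g_ag_{\bar a}}.$$

Let $|K|_a$ be the largest modulus in the block of $K$ on $\{a,\bar a\}$. On a tree with $z=z_0$, this block would vanish.

**Changing links.** Replace $X$ by another signed pairing $X'$, keeping $z$ and the numbers $g_a$. Put $Z=Y'^{-1}-Y^{-1}$ and $W=YSG$. The resolvent identity gives $K'-K=KZK'$, $W'-W=KZW'$ and $G'-G=W^{\rm T}ZW'$. Thus

$$K'=K+K(1-ZK)^{-1}ZK,\qquad G'=G+W^{\rm T}(1-ZK)^{-1}ZW.\tag{7}$$

Only the block of $K$ on the altered half-edges enters the inverse.

**Walk expansion.** Let $z=z_0$, and set

$$B_{ab}=J_bg_b\mathbf 1(a\to b),\qquad T_{ab}=\gamma_{[a]}^{-1}\mathbf 1([a]=[b],\,a\ne b).$$

Equation (3) gives $(1-B)YS=S(z-J)$ and $(SS^{\rm T}-1+B)Y=T$. Consequently,

$$K=T+BK.\tag{8}$$

Each $B^jT$ is symmetric, since $B=TX\operatorname{diag}(\alpha)$.

**Sum rule.** Suppose that $v_a=g_a^2(\tau+\sum_{a\to b}v_b)$ for a scalar $\tau$. Put

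$$\psi_a=\frac{g_av_{\bar a}+g_{\bar a}v_a}{1-g_ag_{\bar a}},\qquad \phi_x=\gamma_x\Big(\tau+\sum_{[a]=x}v_{\bar a}\Big).$$

Then

$$\frac12\sum_a\psi_aJ_aK_{a\bar a}=(z-z_0)\sum_x\phi_xG_{xx}+\tau N\mu.\tag{9}$$

To see this, write $K=Y\Xi Y$ with $\Xi=SGS^{\rm T}-Y^{-1}$. For $[a]=x$ we have $\Xi_{aa}=G_{xx}-\gamma_x$ and

$$J_aK_{a\bar a}=\Big(1+\frac1{g_ag_{\bar a}}\Big)J_a\Xi_{a\bar a}-\frac{\Xi_{aa}}{g_a}-\frac{\Xi_{\bar a\bar a}}{g_{\bar a}},$$

$$\sum_{[a]=x}J_a\Xi_{a\bar a}=z_0(G_{xx}-\gamma_x)+(z-z_0)G_{xx}.\tag{10}$$

The pair $(v,-\tau)$ solves the linearization of (3) in $(g,z_0)$, and $\phi_x$ is the corresponding variation of $\log\gamma_x$. Linearizing $\gamma_{[a]}\gamma_{[\bar a]}=\alpha_a(1+\alpha_a)$ and $z_0\gamma_x=1+\sum_{[a]=x}\alpha_a$ gives

$$\psi_a\Big(1+\frac1{g_ag_{\bar a}}\Big)=\phi_{[a]}+\phi_{[\bar a]},\qquad \sum_{[a]=x}\frac{\psi_a}{g_a}=z_0\phi_x-\tau .$$

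Substitution proves (9).

Similarly, $K_{aa}=\Xi_{aa}/g_a^2-2J_a\Xi_{a\bar a}/g_a+\Xi_{\bar a\bar a}$. Under (F), replacing $g_a$ by $u$ and using (10) gives

$$\langle K_{aa}\rangle=\frac{(q-1)(1-u^2)}{du^2}\,\mu+O\Big(\langle\pi_a|K|_a\rangle+|z-z_0|\max_x|G_{xx}|\Big).\tag{11}$$

## 4. Two resolvent estimates

In this section we assume only that (F) holds on $\Omega$, at a point $\lambda_0$ determined by the unsigned network. We take $z_0=z$ and put

$$\delta=N^{-1/3},\qquad \eta=\operatorname{Im}z,\qquad \mathcal D=\{z:\ 0\le\operatorname{Re}z-\lambda_0\le C_0,\ \delta^2\le\eta\le C_0\}.$$

All quantities below are polynomially bounded and polynomially Lipschitz in $z$. Estimates with overwhelming probability thus extend from a fine net to all of $\mathcal D$.

Separate the short walks by setting

$$K^0=\sum_{j<r}B^jT,\qquad E=K-K^0,\qquad \Theta=\max_{a,b}|E_{ab}|.$$

The entry $K^0_{ab}$ sums over non-backtracking walks of length $j<r$ from $[a]$ to $[b]$ that neither leave through $a$ nor arrive through $b$. The empty walk counts only if $a\neq b$. Let $\Gamma_{ab}$ be the sum of $q^{-j/2}$ over these walks. Then $|K^0_{ab}|\le C\Gamma_{ab}$, and (N2) and (N3) give

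$$\sum_b\Gamma_{ab}^2\lesssim1,\qquad \Gamma_{aa}^2+\Gamma_{a\bar a}^2\lesssim\beta_{[a]},\qquad \langle\Gamma_{aa}^2+\Gamma_{a\bar a}^2\rangle\lesssim N^{-9/10}.\tag{12}$$

In $SGS^{\rm T}=Y^{-1}+Y^{-1}KY^{-1}$, replacing $K$ by $K^0$ costs $O(\Theta)$ per entry. The resulting entries are real for real $z\ge\lambda_0$, and their derivatives are $\lesssim|z-\lambda_0|^{-1/2}$. Hence $|\operatorname{Im}G_{xx}|\lesssim\sqrt\eta+\Theta$, and

$$\frac1N\sum_{x'}|G_{xx'}|^2=\frac{|\operatorname{Im}G_{xx}|}{N\eta}\lesssim\delta(\delta+\Theta).\tag{13}$$

### 4.1. Individual entries

Fix a small $\epsilon>0$, and put $\ell=\lfloor\epsilon\log_qN\rfloor$ and $L=q^\ell$. Given two nodes, called centres, let $U$ be the set of nodes within distance $\ell$ of either. A *port* is a half-edge $e$ with $[e]\notin U$ and $[\bar e]\in U$. There are at most $CL$ ports.

**Lemma 7.** *Let $z$ and $\vartheta\in[\delta,4N^{-1/4}]$ be deterministic. The following holds with overwhelming probability. If $z\in\mathcal D$ and $\Theta\le\vartheta$, then for every pair of centres there is a set $I$ of $\lesssim1$ ports such that*

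$$|E_{ee'}|\le L^3\sqrt{\delta\vartheta}\qquad\text{for all distinct ports }e,e'\notin I.$$

*Proof.* Call a port $e$ *regular* if $t(e)\ge R/2$ and no non-backtracking walk of length at most $r+2$ that starts by crossing from $[\bar e]$ to $[e]$ returns to $U$. By (N1), at most $2k$ ports fail the first condition. A returning walk extends to a non-backtracking walk between centres of length at most $r+2\ell+2$. By (N2), only $\lesssim1$ ports fail the second condition. Between regular ports, $E=K$.

Put $j=\lceil\log N\rceil$ and $h=L^3\sqrt{\delta\vartheta}$. If the conclusion fails, there are distinct regular ports $e_1,\dots,e_{2j}$ with $|K_{e_{2i-1}e_{2i}}|>h$ for all $i\le j$. We bound the probability of this by a switching.

Choose half-edges $f_1,\dots,f_{2j}$ with the following properties:

- their links are at distance more than $r+2$ from $U$ and from each other;
- both endpoints of each link have $\beta=0$;
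- $t(f_i),t(\bar f_i)\ge R/2$.

At least $m^{2j}/2$ choices qualify. Replace $\{\bar e_i,e_i\},\{f_i,\bar f_i\}$ by $\{\bar e_i,f_i\},\{e_i,\bar f_i\}$, with the signs staying on $\bar e_i$ and $\bar f_i$. Call the new pairing $X'$.

On the $8j$ altered half-edges, $K^0$ is supported on the block of the $\bar e_i$. The matrix $Z$ in (7) is bounded. Its block on the $\bar e_i$ is $O(N^{-c})$, because $g_{e_i}$ and $g_{f_i}$ both equal $u+O(N^{-c})$. On the altered half-edges we therefore have $\|(ZK)^2\|\le N^{-c}$ and $\|(1-ZK)^{-1}\|\lesssim1$. Hence

$$|K'_{e_ie_{i'}}-K_{e_ie_{i'}}|\lesssim\vartheta^2\ll h.$$

Call a pair of half-edges *heavy* in $X'$ if some entry of $G'$ between their two links exceeds $ch$ in modulus. For small $c$, all $j$ pairs $(e_{2i-1},e_{2i})$ are heavy.

The switching has rank $O(j)$, so by interlacing it changes $\operatorname{Im}\operatorname{tr}G$ by $O(j/\eta)$. With (13), this gives $N^{-2}\sum|G'_{xx'}|^2\lesssim\delta\vartheta$. Thus $X'$ has at most $m^2L^{-5}$ heavy pairs.

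The pairing $X'$, the list of the $\bar e_i$ and the list of the $e_i$ determine $X$ and the $f_i$. The set $U$ is the same in $X'$. Each $X'$ therefore arises at most $N^2(CL)^{2j}(m^2L^{-5})^j$ times. All signed pairings are equally likely, so the failure probability is at most $2N^2(C^2L^{-3})^j$. ∎

**Proposition 8.** *Uniformly on $\mathcal D$, $\ \Theta\,\mathbf 1(\Theta\le N^{-1/4})\prec|\mu|+\delta$.*

*Proof.* Apply Lemma 7 with a dyadic $\vartheta$ between $\Theta+\delta$ and $2(\Theta+\delta)$. By (8), $E=BE+B^rT$, and the last term has entries $\lesssim N^{-3/8}$.

Given $a,b$, use the centres $[a],[b]$. Iterate the equation for $E$ from $a$, stopping each path at its first port or after $r$ steps. For every $b'$ this gives

$$\Big|E_{ab'}-\sum_ew_{ae}E_{eb'}\Big|\lesssim L\delta,\tag{14}$$

where $w_{ae}$ is the total $B$-weight of the paths stopped at $e$. Such paths have more than $\ell$ steps. By (N2),

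$$|w_{ae}|\lesssim L^{-1/2},\qquad |w_{ae}|^2\lesssim\sum_{j=\ell}^r(P^j)_{ae}.\tag{15}$$

Expanding from $b$ as well, we find that $E_{ab}$ differs from $\sum_{e,e'}w_{ae}E_{ee'}w_{be'}$ by $\lesssim L^2\delta$. For a row $e\in I$, the sum over $e'$ is $E_{eb}$ up to the error in (14), and likewise for a column. The rows and columns in $I$ therefore contribute $\lesssim L^{-1/2}\vartheta+L\delta$. Lemma 7 bounds the other off-diagonal terms. Thus

$$|E_{ab}|\lesssim\sum_e|w_{ae}w_{be}E_{ee}|+\mathcal E,\qquad \mathcal E=L^{-1/2}\vartheta+L^4\sqrt{\delta\vartheta}.\tag{16}$$

Put $\varphi_a=g_a^2E_{aa}$. Equations (15) and (16) give $\Theta\lesssim[\varphi]_\ell+\mathcal E$.

It remains to estimate $\varphi$. One step of expansion on each side gives

$$\Big|\varphi_a-g_a^2\sum_{a\to b}\varphi_b\Big|\lesssim\delta+\max|E_{bb'}|,$$

where the maximum is over distinct children of $a$. We apply (16) to $b,b'$.

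Suppose that some port is reached from both $b$ and $b'$. Then two different walks from $[a]$ inside $U$ end at the same node, so one of them visits a cycle in $U$. By (N2) this cycle is unique. Hence $a$ belongs to the set $\mathcal C$ of half-edges whose branch meets a cycle of length at most $2\ell+3$ within depth $\ell+1$. A ball of radius $2\ell+1$ meets at most one such cycle, so (N2) gives $[\mathbf 1_{\mathcal C}]_\ell\lesssim1/L$.

We conclude that $\varphi=qu^2P\varphi+h$, with $|h|\lesssim\mathcal E+\vartheta(\pi+\mathbf 1_{\mathcal C})$. Lemma 5(1) applies, since $|2qu^2/(1+qu^2)|=|2qu/\hat z|\le1$. Also $|\langle\varphi\rangle|\lesssim|\mu|+N^{-c}\vartheta$, by (11) and (12). Together with (2), these give

$$\vartheta\lesssim|\mu|+L^{-c}\vartheta+L^4\sqrt{\delta\vartheta}.$$

Therefore $\vartheta\lesssim|\mu|+L^8\delta$. Since $\epsilon$ is arbitrarily small, the proposition follows. ∎

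### 4.2. The trace

We now use the signs. Call a link *flippable* if both endpoints have $\beta\le N^{-1/10}$. By (N3), all but $CN^{1/5}$ links are flippable.

Let a prime denote reversal of the sign of the link of $a$. This leaves the cavity fields unchanged, and $Z_{a\bar a}=Z_{\bar aa}=-2J_a\alpha_a$ in (7). Define

$$F_a=\tfrac12J_a(K_{a\bar a}+K'_{a\bar a})$$

on flippable links, and $F_a=0$ elsewhere. This quantity is odd under the reversal. Hence, for every function $\Phi$,

$$\mathbb E[F_a\Phi\mid\mathcal G]=\tfrac12\mathbb E[F_a(\Phi-\Phi')\mid\mathcal G].\tag{17}$$

On a flippable link with $|K|_a=o(1)$, equation (7) gives

$$F_a=J_aK_{a\bar a}-\alpha_a(K_{aa}K_{\bar a\bar a}+K_{a\bar a}^2)+O(|K|_a^3).\tag{18}$$

**Proposition 9.** *Fix a small $\epsilon>0$. Uniformly for $z\in\mathcal D$ with $|z-\lambda_0|\ge N^{6\epsilon}\delta^2$,*

$$|\mu|\prec N^{-\epsilon/2}\delta,\qquad \Theta\prec\delta .$$

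*Moreover, $\Lambda\le\lambda_0+N^{6\epsilon}\delta^2$ with overwhelming probability.*

*Proof.* At $\eta=C_0$, the series $\sum B^jT$ converges rapidly, so $\Theta\le1/N$ and $|\mu|\le\delta$.

Fix $z-\lambda_0$ and put $\delta_1=N^\epsilon\delta$. Let $A$ be the maximum of $|\mu|$ on the vertical segment of $\mathcal D$ above $z$. Let $\chi\in[0,1]$ be a fixed Lipschitz function of $A/\delta_1$ that equals 1 for $A\le\delta_1$ and 0 for $A\ge2\delta_1$. Write $\hat\mu=\chi\mu$.

On $\{\chi>0\}$, Proposition 8 and continuity give $\Theta\prec\delta_1$ on the whole segment. For a flippable link, (7) and (13) then imply

$$|\chi'-\chi|\prec\delta,\qquad |\hat\mu'-\hat\mu|\prec\delta\delta_1.$$

Use (9) with $v=-\partial_zg$ and $\tau=1$. By (F), $|\psi_a|\lesssim N^{-3\epsilon}/\delta$. Equations (12) and (18) give, still on $\{\chi>0\}$,

$$\Big|\mu-\frac m{2N}\langle\psi F\rangle\Big|\prec N^{-\epsilon}\delta,\qquad \langle|\psi F|\rangle\prec N^{-2\epsilon}.$$

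Apply (17) with $\Phi=\chi\overline{\hat\mu}\,|\hat\mu|^{2j-2}$, so that $\mu\Phi=|\hat\mu|^{2j}$. By symmetry, it suffices to bound its right side where $|\hat\mu|\ge|\hat\mu'|$. There either $\chi>0$ or the integrand vanishes, and

$$|\Phi-\Phi'|\le|\chi-\chi'||\hat\mu|^{2j-1}+2j|\hat\mu-\hat\mu'||\hat\mu|^{2j-2}.$$

For all $\epsilon',D>0$ we obtain

$$\mathbb E|\hat\mu|^{2j}\le N^{\epsilon'-\epsilon}\big(\delta\,\mathbb E|\hat\mu|^{2j-1}+\delta^2\,\mathbb E|\hat\mu|^{2j-2}\big)+N^{-D}.$$

Hölder's and Markov's inequalities yield $|\hat\mu|\prec N^{-\epsilon/2}\delta$. By continuity in $\eta$, the maximum $A$ never reaches $\delta_1$. This proves the first bound, and Proposition 8 gives the second.

Finally, let $z=\lambda+i\delta^2$ with $\lambda\ge\lambda_0+N^{6\epsilon}\delta^2$. By (F), $|\operatorname{Im}\gamma_x|\lesssim N^{-3\epsilon}\delta$. Hence $|\operatorname{Im}\operatorname{tr}G|/N=o(\delta)$. An eigenvalue at $\lambda$ would make this at least $1/(N\delta^2)=\delta$. ∎

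## 5. The two regimes

### 5.1. Band edge regime

Assume the hypotheses of Theorem 2. From now on the reference point is $z_0=\rho$, and $z=\rho+\sigma w$. If $\xi_i$ are the eigenvalues of $(J-\rho)/\sigma$, put

$$s(w)=-N\sigma\mu=\sum_i\frac1{\xi_i-w}+\sigma\sum_x\gamma_x(\rho),\qquad s[w,w']=\frac{s(w)-s(w')}{w-w'}.$$

We will prove that every polynomial $\Phi$ in $s(w_1),\dots,s(w_j)$ satisfies the approximate loop equation

$$\mathbb E\Big[\big(s(w)^2+\partial_ws(w)-w\big)\Phi+2\sum_i\partial_{w_i}s[w,w_i]\,\partial_i\Phi\ \Big|\ \mathcal G\Big]=O(N^{-c}).\tag{19}$$

The following is a special case of Theorem 1.12 in [14].

**Theorem (Bourgade–Huang).** *For each $N$, let $s(w)$ be a real constant plus $\sum_i(\xi_i-w)^{-1}$, for a random finite configuration $(\xi_i)$, and suppose that $s(w)$ has all moments. If the expectation in (19) tends to zero for every product $\Phi=\prod_is(w_i)$, uniformly on compact subsets of $\mathbb C\setminus\mathbb R$, then the configurations converge in law to Airy$_1$ in the vague topology.*

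By Proposition 9, there is $M=N^{o(1)}$ tending to infinity such that $\Lambda\le\rho+\sigma M/2$ with probability tending to one. We work in the window $|w|\le M$, $|\operatorname{Im}w|\ge1/M$. The estimates below also hold with $2M$ in place of $M$, which permits the use of Cauchy's formula.

Uniformly in this window,

$$|K_{ab}|\prec\delta+\Gamma_{ab},\qquad |G_{xx'}|\prec1,\qquad \sum_{x'}|G_{xx'}|^2\prec\delta^{-1}.\tag{20}$$

Indeed, at $z_1=\rho+iN^{6\epsilon}\delta^2$ and with reference point $z_1$, these are Proposition 9 and (13). Moving from $z_1$ to $z$ by the resolvent identity multiplies column norms by at most $N^{C\epsilon}$. It changes entries by at most $N^{C\epsilon}\delta$. Moving the reference point to $\rho$ changes $Y$ by $\lesssim N^{3\epsilon}\delta$. Since $\epsilon$ is arbitrary, (20) follows. In particular, $|s|\prec1$ and $|\partial_wK_{ab}|\prec\delta$.

The next lemma says that the two ends of a link behave like independent half-edges.

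**Lemma 10.** *Let $H(a,b)$ be either $K_{aa}(w)K_{bb}(w)$ or $K_{ab}(w)K_{ab}(w')$. Put $\mathcal R=\langle H(a,\bar a)-H(a,b)\rangle$, averaged over independent $a,b$. Then*

$$\mathbb E\sup_{w,w'}|\mathcal R|^2\le N^{-c}\delta^4.$$

*Proof.* By the mean value inequality for analytic functions, it suffices to treat fixed $w,w'$.

For half-edges $a,b$ on different links, form $X'$ by pairing $\{a,b\}$ and $\{\bar a,\bar b\}$, with the signs staying on $a$ and $\bar b$. The map $(X,a,b)\mapsto(X',a,\bar a)$ is a measure-preserving involution.

Let $\mathcal F$ be the event that both networks are in $\Omega$, and that in each of them the two links concerned are at distance more than $r+2$ and have $\beta=0$ at their endpoints. This event is invariant under the involution. Switching distant links preserves simplicity, so Lemma 4 gives $\mathbb P(\Omega\setminus\mathcal F)\le N^{-c}$.

We compare the two networks on $\mathcal F$, each with its own covering radius and fields. The fields $g'$ solve the cavity equations of $X$ at $\rho'$, except at boundedly many half-edges. Using (6) in both directions gives

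$$|\rho'-\rho|\le C/N,\qquad \sum_e(g'_e-g_e)^2\le C.\tag{21}$$

For each of the four altered half-edges $e$, the two branches agree to depth $r$. Iterate

$$g'_e-g_e=g_eg'_e\Big(\rho-\rho'+\sum_{e\to f}(g'_f-g_f)\Big)$$

$r$ times. The final weights are $\lesssim q^{-r}$ and are supported on at most $Cq^r$ half-edges. Cauchy–Schwarz and (21) give $|g'_e-g_e|\lesssim N^{-3/8}$.

We pass from $K$ to $K'$ in three steps.

- First change the pairing. The matrix $Z$ is bounded, by the estimate just proved and (F) for $X'$. By (7) and (20), entries on the altered block change by $\prec\delta^2$. Over all link blocks, or over all pairs, the root mean square change is $\prec N^{-1/2}$.
- Next shift $z$ by $\rho'-\rho$. Every entry changes by $\prec\delta^2$.
- Finally change the fields. The change is $\prec N^{-3/8}$ on the altered block, and $\prec N^{-1/2}$ in root mean square.

Write $h=H(a,\bar a)-H(a,b)$. On $\mathcal F$ we have shown that

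$$|h'+h|\prec\delta N^{-3/8},\qquad |\mathcal R'-\mathcal R|\prec\delta N^{-1/2},\qquad |h|,|\mathcal R|\prec\delta^2.$$

By invariance, $\mathbb E[h\overline{\mathcal R};\mathcal F]$ equals its own negative up to $O(N^{-c}\delta^4)$. By (12) and (20), the event $\Omega\setminus\mathcal F$ contributes the same order. Since $\mathbb E|\mathcal R|^2=\mathbb E[h\overline{\mathcal R}]$, the lemma follows. ∎

By Markov's inequality and a diagonal argument, all but a vanishing fraction of networks satisfy (20), Lemma 10 and the bound on $\Lambda$ conditionally on $\mathcal G$. Fix any sequence of such networks. Expectations now refer to the signs alone.

**The averages.** Put $\hat\sigma=(q-1)^2/(dN\sigma)$. The definition of $\sigma$ gives $\hat\sigma^2=\sqrt q\,\sigma$. We claim that

$$|\langle K_{aa}\rangle+\hat\sigma s|\prec N^{-c}\delta,\qquad \big|\langle K_{ab}(w)K_{ab}(w')\rangle-\hat\sigma^2s[w,w']\big|\prec N^{-c}\delta^2.\tag{22}$$

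The first bound follows from (11).

For the second, put $S_*=(\sqrt q-X)S$. By (20), $\|G\|_{\rm HS}\prec N^{2/3}$. By (2), (F) and (20),

$$\|K-S_*GS_*^{\rm T}\|_{\rm HS}\prec N^{2/3-c}.$$

Furthermore,

$$S_*^{\rm T}S_*-(q-1)^2=d(S^{\rm T}S-d)+2\sqrt q\,(\lambda_*-J).$$

The first term is supported on the defects, and $(\lambda_*-J)G=1+(\lambda_*-z)G$. So the product of this matrix with $G$ also has Hilbert–Schmidt norm $\prec N^{2/3-c}$. Therefore

$$\big|\operatorname{tr}K(w)K(w')-(q-1)^4\operatorname{tr}G(w)G(w')\big|\prec N^{4/3-c},$$

which proves (22).

**The loop equation.** We have $WW^{\rm T}=-\partial_zK$. For the reversal of a flippable link, (7) thus gives

$$\big|s'(w_i)-s(w_i)+4J_a\alpha_a\,\partial_{w_i}K_{a\bar a}(w_i)\big|\prec\delta|K|_a,$$

where the prime again denotes the reversal. Insert this and (18) into (17). Multiply by the weight $\psi_a$ built from the zero mode (4), and average over $a$. By (12) and (20), the cubic terms and the non-flippable links contribute $O(N^{-c}\delta^2)$. We obtain

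$$\begin{aligned}
\mathbb E[\langle\psi_aJ_aK_{a\bar a}\rangle\Phi]
={}&\mathbb E\big[\langle\psi_a\alpha_a(K_{aa}K_{\bar a\bar a}+K_{a\bar a}^2)\rangle\Phi\big]\\
&+2\sum_i\mathbb E\big[\partial_{w_i}\langle\psi_a\alpha_aK_{a\bar a}(w)K_{a\bar a}(w_i)\rangle\,\partial_i\Phi\big]+O(N^{-c}\delta^2).
\end{aligned}\tag{23}$$

The sum rule (9), with $\tau=0$, evaluates the left average exactly as $(2\sigma w/m)\sum_x\phi_xG_{xx}$. Every term is now of order $\delta^2$, so the coefficients are needed only to precision $N^{-c}$.

Put $\gamma_*=\sqrt q/(q-1)$. By Proposition 6 and (20), the quantities $\psi_a$, $\alpha_a$, $\phi_x$ and $G_{xx}$ are, on average, within $N^{-c}$ of $2\gamma_*$, $1/(q-1)$, $d\gamma_*$ and $\gamma_*$, respectively.

Divide (23) by $2\gamma_*/(q-1)$. Its left side becomes $\sqrt q\,\sigma w\,\mathbb E\Phi=\hat\sigma^2w\,\mathbb E\Phi$. On the right, apply Lemma 10 and then (22). Dividing by $\hat\sigma^2$ gives (19), uniformly in the window. The theorem of Bourgade and Huang now gives vague convergence to Airy$_1$.

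**The upper tail.** We must still exclude points $\xi_i$ that escape to $+\infty$ below $M/2$. Take $w=t+i$ with $0\le t\le M/2$, and put $h=s(w)^2-w$. Factoring $s^2-t$ shows that

$$|s|\operatorname{Im}s\le|s^2-t|\le1+|h|.\tag{24}$$

For $w_i\in\{w,\bar w\}$, both $|\partial_ws|$ and $|\partial_{w_i}s[w,w_i]|$ are at most $\operatorname{Im}s$. Taking $\Phi=\bar h|h|^2$ in (19) gives $\mathbb E|h|^4\le C\,\mathbb E(1+|h|)^{7/2}$. Hence $\mathbb E|h|^4\le C$, uniformly in $t$.

A point in $[t,t+1]$ forces $\operatorname{Im}s\ge1/2$. By (24), it then forces $|h|\ge c\sqrt t$ for large $t$. This has probability at most $Ct^{-2}$, which is summable over integers $t$. Part 1 of Theorem 2 follows.

For part 2, let $\xi_1=(\Lambda-\rho)/\sigma$, which is tight. By (20),

$$V_x^2\le\sigma^2(1+\xi_1^2)\sum_{x'}|G_{xx'}(\rho+i\sigma)|^2\prec\frac{1+\xi_1^2}N.$$

Part 3 is proved in appendix C. ∎

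### 5.2. Defect regime

**Upper bound.** Let $n\le N^{1-\nu}$ with $\nu>1/(k+1)$, where $k$ is now arbitrary. Root the covering tree, and delete the links at all levels in one residue class modulo $R$. By (N1), every remaining component embeds in a tree of $\mathcal T_k$. Averaging over the residue class gives $(1-1/R)\rho\le\Lambda_k$.

Fix $\lambda_0>\Lambda_k$. It stays a positive distance above $\rho$. The branch of $a$ and the regular branch have the same numbers of closed walks up to length $2t(a)$. The power series therefore show that (F) holds at $\lambda_0$, for some $\theta<1$. Proposition 9 gives

$$\Lambda\le\Lambda_k+o(1)\quad\text{in probability}.\tag{25}$$

**Lower bound.** Let $n=N^{1-\nu+o(1)}$ with $\nu<1/k$. Choose a finite subtree of a member of $\mathcal T_k$ that contains a defect and has norm close to $\Lambda_k$. Label its nodes by their degrees in the infinite tree.

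The expected number of label-preserving copies of this subtree, or of any of its subtrees, is at least $cNp^k\to\infty$. Overlapping pairs of copies thus make a negligible contribution to the second moment, and a copy exists with probability tending to one. It is induced, because no short cycle lies near a defect. Signs on a tree can be removed by conjugation, so $\Lambda\ge\Lambda_k-o(1)$. With (25), this proves part 1 of Theorem 3.

**The eigenvector.** Keep the signed pairing, but regroup the half-edges of the defects into nodes of degree $d$ and fewer than $d$ nodes of degree $d+1$. The probability that the original network is simple and the new one is not is $O(p)$.

Since $d+1\le2q$, Proposition 1 gives $\Lambda_1=\lambda_*$ for the new pair of degrees. By (25) with $k=1$, the new first eigenvalue is at most $\lambda_*+o(1)$. The block of $J$ on the original majority nodes is a principal submatrix of the new matrix. Consequently,

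$$\Lambda=V^{\rm T}JV\le\lambda_*+o(1)+3d'\Big(\sum_{x\ \mathrm{defect}}V_x^2\Big)^{1/2}.$$

The lower bound on $\Lambda$ and Cauchy–Schwarz prove part 2. ∎

## 6. Summary

We studied networks with two fixed degrees, unbiased signs and a polynomially small fraction of defects. For at most $N^{1-1/k_*-\epsilon}$ defects, the first eigenvector is extended and the first eigenvalue has Tracy–Widom fluctuations around the spectral radius of the covering tree. Once a binding aggregate appears, the first eigenvalue leaves the band edge, and the eigenvector places a finite weight on the defects. The aggregation mechanism of [7] thus marks the end of the band edge state.

Several cases are not covered. We have not treated biased signs, the fluctuations in the defect regime, or defect fractions that decay more slowly than a power of $N$. For degree pairs with $\Lambda_{k_*}=\lambda_*$, the fluctuations and the eigenvector remain open for $1/(k_*+1)\le\nu\le1/k_*$.

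## Appendix A. Trees with finitely many defects

Let $\iota_a$ indicate that $[a]$ is a defect. Put $y_a=\sqrt q\,g_a-1$ and $\Psi(y)=y/(q-1-y)$. Equation (3) becomes

$$y_a=\frac{\hat y_a}{q-\hat y_a},\qquad \Psi(y_a)=\frac{\Psi(\hat y_a)}q,\qquad \hat y_a=\sum_{a\to b}y_b+(d'-d)\iota_a-\sqrt q\,(z-\lambda_*).\tag{A.1}$$

**Lemma A.** *Let $k<k_*$ and $z=\lambda_*$. Uniformly on $\mathcal T_k$,*

$$g_ag_{\bar a}\le1-c,\qquad y_a\le q-1-c,\qquad |y_a|\le Cq^{-t(a)}.$$

*The fields of two branches of such trees that agree to depth $j$ differ by at most $Cq^{-j}$.*

*Proof.* Let $\mathcal Y_i$ be the set of values of $y$ on branches with at most $i\le k$ defects. Joining such a branch to a regular one gives a tree with finite $\gamma$. Hence $\mathcal Y_i\subset[-1/2,q-1)$.

We show by induction that $\mathcal Y_i$ is compact, starting from $\mathcal Y_0=\{0\}$. Descend from the root towards the defects. Stop at the first node that is a defect or has two children leading to defects. Its children have at most $i-1$ defects each. Its possible values are a finite union of continuous images of compact sets, so they form a compact subset of $[-1/2,q-1)$. Each step back towards the root divides $\Psi(y)$ by $q$. This proves compactness, and the same induction gives $|y_a|\le Cq^{-t(a)}$.

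For $y\in\mathcal Y_i$ and $y'\in\mathcal Y_{k-i}$, finiteness of $\gamma$ gives $(1+y)(1+y')<q$. Compactness makes this uniform.

The sum of $q^{-t}$ along a path is at most $2k$. Products of $j$ consecutive fields are therefore at most $Cq^{-j/2}$. For two branches agreeing to depth $j$, iterate $g_a-g'_a=g_ag'_a\sum_{a\to b}(g_b-g'_b)$. At depth $j$ there are at most $2k$ nonzero terms, each $O(q^{-j})$. ∎

*Proof of Proposition 1.* If $d'<d$, every tree embeds in the regular tree, where the series converges.

Let $d'>d$. Large balls of the $d'$-regular tree have norm above $\lambda_*$, so $k_*<\infty$. Convergence of the series gives $\Lambda_k=\lambda_*$ for $k<k_*$. If a tree has norm $\lambda_*$ and a divergent series, then $1/\gamma_x(\lambda)\to0$ as $\lambda\downarrow\lambda_*$. Turning a majority node $x$ into a defect subtracts $(d'-d)u(\lambda)$ from $1/\gamma_x$, which forces the norm above $\lambda_*$. This proves part 1.

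For part 2, take a tree of norm $\lambda_*$ with finitely many defects. Its fields at $\lambda_*$ are finite. Induction in (A.1) shows that every $y_a$ is a rational number congruent to zero modulo the given prime. Hence $(1+y_a)(1+y_{\bar a})\ne q$, and $\gamma$ is finite. A tree with a divergent series must therefore have norm above $\lambda_*$.

For part 3, the extra branches at one or two defects act as a potential $(d'-d)u$ on the regular tree. The resolvent of that tree is $u^{1+\mathrm{dist}}/(1-u^2)$. So the series converges exactly when the matrix $(d'-d)q^{-\mathrm{dist}/2}/(q-1)$, indexed by the defects, has largest eigenvalue below 1. The norm exceeds $\lambda_*$ exactly when this eigenvalue exceeds 1. Two defects maximize it when they are adjacent. ∎

## Appendix B. A proof of Lemma 4

**(N1).** Exploring a ball of radius $R$ reveals at most $C^R$ links. The ball contains $k+1$ defects with probability at most $(C^Rp)^{k+1}$. It contains a defect and a cycle with probability at most $C^Rp/N$. Sum over the centre, and take $\epsilon_0$ small.

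**(N2).** Let $k_x$ be the degree of $x$. We have $\sum_xk_x(k_x-1)/m=q+O(p)$, and this is the factor contributed by each interior node of a path in an expected subgraph count. For fixed $j\ge2$, the expected number of connected leafless subgraphs with $j$ independent cycles and at most $l=O(\log N)$ links is thus $\lesssim q^lN^{1-j}$. Taking $j=2$ proves the first assertion.

For the second, select walks between the two nodes successively, each using a new link. Every walk after the first adds an independent cycle. Eleven walks would give ten independent cycles on at most $8.8\log_qN$ links, which has probability $\lesssim N^{-1/5}$. Hence all the walks lie in a set of $O(\log N)$ nodes.

Cut a walk into three pieces of length at most $0.3\log_qN$. For given endpoints and length, each piece has at most two choices. Indeed, three choices would lie in a subgraph with at most one cycle, and such a subgraph admits at most two. This gives $\lesssim1$ walks.

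**(N3).** A closed non-backtracking walk at $x$ begins with a path that runs into itself. One of length at most $j$ exists with probability at most $Cjq^j/N$. Thus $\mathbb E\sum_x\beta_x\le Cr^2$, and Markov's inequality applies.

**(N4).** Let $H$ be the binary entropy in natural logarithms. Since all degrees are at least 3, at most $e^{mH(s/m)/3}$ node sets carry $s$ half-edges. A given set of $s'$ half-edges is paired internally with probability at most $\binom m{s'}^{-1/2}$. There are at most $e^{sH(c)}$ ways to choose fewer than $cs$ outgoing half-edges. For small $c$, the expected number of violating sets is therefore at most

$$\sum_{3\le s\le m/2}Cs\,e^{-mH(s/m)/7}=O(N^{-c}).\qquad∎$$

## Appendix C. Expansion of the covering radius

We prove part 3 of Theorem 2. We may assume $n\ge1$, so that $d'<2q$. All fields are evaluated at $\rho$. Put $\bar p=p+N^{-3/4}$.

First, with probability tending to one,

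$$[\iota]_r\lesssim\bar p,\qquad \sum_{j=1}^{2r}\langle\iota\,P^j\iota\rangle\lesssim p^2+N^{-9/10}.\tag{C.1}$$

A ball of radius $r$ has at most $Cq^r$ nodes. A binomial tail bound shows that every such ball has $\lesssim1+pq^r$ defects, and (N2) gives the first estimate. This also bounds the terms $j>r$ in the second. For $j\le r$, the expected number of other defects within distance $j$ of a defect is at most $Cpq^j$. Walks returning to the same defect are covered by (N3). Markov's inequality and (N2) complete (C.1).

Next we bound $y$. Equation (5) gives $\langle y^2\rangle\le Cp$. Since $v-Pv=O(|y|+\iota)$, the spectral gap of $Q$ gives $\langle(v-1)^2\rangle\le Cp$. Averaging $v_a/g_a^2=\sum_{a\to b}v_b$ gives $\langle v((1+y)^{-2}-1)\rangle=O(p)$. Hence $|\langle y\rangle|\le Cp$.

By (A.1), $|y|\le(1+C\pi)P|y|+C(\iota+p)$. Iterating gives

$$|y|\lesssim\sum_{j<r}P^j\iota+p+[y]_r.\tag{C.2}$$

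Also $y=Py+O(y^2+\iota+p)$. Lemma 5(1), (C.1) and (C.2) imply $[y]_r\lesssim\bar p+[y]_r^2$. Since $[y]_r\le N^{-c}$ by (2), we obtain $[y]_r\lesssim\bar p$.

Finally, suppose that bounded numbers $h_i$ and their sum all stay away from $q-1$. Then

$$\Psi\Big(\sum_ih_i\Big)=\sum_i\Psi(h_i)+O\Big(\sum_{i\ne j}|h_ih_j|\Big).$$

By Lemma A and the proof of Proposition 6, this applies to the summands of $\hat y_a$. Average the identity $q\Psi(y_a)=\Psi(\hat y_a)$ over $a$. The terms $\Psi(y_b)$ cancel, apart from an error $O(\langle\iota\,P|y|\rangle)$.

Two paths from distinct children to defects join into one non-backtracking walk between defects. So (C.1) and (C.2) bound this error and all the cross terms, and

$$\left|\frac{\sqrt q}{q-1}(\rho-\lambda_*)-\langle\iota\rangle\frac{d'-d}{2q-d'}\right|\lesssim p^2+N^{-9/10}.$$

Since $\langle\iota\rangle=d'p/d+O(p^2)$, this is the stated expansion. ∎

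## References

[1] C. A. Tracy and H. Widom, On orthogonal and symplectic matrix ensembles, *Commun. Math. Phys.* **177** (1996) 727.

[2] S. Sodin, The Tracy–Widom law for some sparse random matrices, *J. Stat. Phys.* **136** (2009) 834.

[3] J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, *Mem. Amer. Math. Soc.* **195** (2008).

[4] J. Huang, T. McKenzie and H.-T. Yau, Ramanujan property and edge universality of random regular graphs, arXiv:2412.20263.

[5] J. Huang and R. Xu, Local law and eigenvector delocalization for random lifts, arXiv:2610.37463.

[6] J. Huang, B. Landon and H.-T. Yau, Transition from Tracy–Widom to Gaussian fluctuations of extremal eigenvalues of sparse Erdős–Rényi graphs, *Ann. Probab.* **48** (2020) 916.

[7] Y. Kabashima and H. Takahashi, First eigenvalue/eigenvector in sparse random symmetric matrices: influences of degree fluctuation, *J. Phys. A* **45** (2012) 325001.

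[8] G. Biroli and R. Monasson, A single defect approximation for localized states on random lattices, *J. Phys. A* **32** (1999) L255.

[9] R. Bauerschmidt, J. Huang and H.-T. Yau, Local Kesten–McKay law for random regular graphs, *Commun. Math. Phys.* **369** (2019) 523.

[10] N. Anantharaman and M. Sabri, Quantum ergodicity on graphs: from spectral to spatial delocalization, *Ann. Math.* **189** (2019) 753.

[11] O. Ajanki, L. Erdős and T. Krüger, Universality for general Wigner-type matrices, *Probab. Theory Relat. Fields* **169** (2017) 667.

[12] S. Chatterjee, Stein's method for concentration inequalities, *Probab. Theory Relat. Fields* **138** (2007) 305.

[13] P. Bourgade, K. Mody and M. Pain, Optimal local law and central limit theorem for β-ensembles, *Commun. Math. Phys.* **390** (2022) 1017.

[14] P. Bourgade and J. Huang, Loop equations characterize random matrix statistics, arXiv:2607.07617.

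[15] A. Marcus, D. Spielman and N. Srivastava, Interlacing families I: bipartite Ramanujan graphs of all degrees, *Ann. Math.* **182** (2015) 307.

[16] B. Bollobás, A probabilistic proof of an asymptotic formula for the number of labelled regular graphs, *European J. Combin.* **1** (1980) 311.
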